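\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\xb}{\overline{x}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\risk}{risk}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator*{\Argmin}{Argmin}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{model}[theorem]{Model}
\newtheorem{assumption}[theorem]{Assumption}
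\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\renewcommand{\labelenumi}{(\roman{enumi})}
\numberwithin{equation}{section}

\begin{document}

\title{\sffamily Redundant Analysis Denoisers Reduce to a Basis:\\
Analysis versus Synthesis for Learned Plug-and-Play Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We compare what analysis and synthesis denoisers can achieve when their dictionaries are freely adapted to the signal. Rewriting an analysis penalty exactly in synthesis form takes exponentially many atoms in general. We show that matching its performance, up to a polynomial loss, takes no redundancy at all. Suppose that an $\ell_1$ analysis denoiser, with any number of filters, reduces the noise energy to a fraction $\rho\ge 1/N$ on an arbitrary centered random signal in $\R^N$ with signal-to-noise ratio at most $\kappa\ge1$. Then, up to logarithms, at most $N$ of its filters, linearly independent and reweighted, achieve $(\kappa\rho)^{1/3}$, and a synthesis denoiser with $2N$ atoms achieves $(\kappa\rho)^{1/2}$. The square root is optimal. These bounds extend to arbitrary convex potentials, and to the limit of forward-backward Plug-and-Play iterations in Gaussian compressive sensing. At bounded signal-to-noise ratio, it follows that $\ell_1$ analysis denoisers can reach vanishing risk exactly for the signals that are compressible in a basis, whereas synthesis denoisers of any redundancy above one do strictly more. At exponentially large signal-to-noise ratio the reduction breaks down, and $2N$ filters can outperform every dictionary of subexponential size.
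\end{abstract}

{\bfseries Keywords.} Analysis and synthesis priors, Plug-and-Play, dictionary learning, convex ridge regularizers, volume sampling

{\bfseries MSC.} 94A12, 90C25, 62J07, 52B12, 68T07

\section{Introduction}\label{sec:intro}

Many imaging tasks amount to estimating a signal $\xb\in\R^N$ from measurements
\begin{equation}\label{eq:inv}
y=A\xb+w,
\end{equation}
where $A\in\R^{M\times N}$ and $w$ is white Gaussian noise, normalized here to unit variance. A variational method selects a convex penalty $R$ and computes
\begin{equation}\label{eq:var}
\widehat x\in\Argmin_{x\in\R^N}\ \tfrac12\|Ax-y\|^2+R(x),
\end{equation}
for instance by the forward-backward (FB) iterations $x_{k+1}=\prox_{\tau R}(x_k-\tau A^*(Ax_k-y))$ \cite{CW}. In the Plug-and-Play (PnP) approach, the proximity operator is regarded as a Gaussian denoiser and is trained as one.

There are two classical ways to build this denoiser from a matrix. The \emph{analysis} penalty $\|\Gamma x\|_1$ asks the responses to $S$ filters, the rows of $\Gamma$, to be sparse. The \emph{synthesis} penalty $\min\{\|z\|_1: Dz=x\}$ asks $x$ to be a sparse combination of $S$ atoms, the columns of $D$. Kowalski, Mal\'ezieux, Moreau and Repetti \cite{KMMR} proved that, in both cases and for suitable step-sizes, FB-PnP with one warm-started sub-iteration solves the same problem \eqref{eq:var} as FB-PnP with the exact denoiser. The quality of the limit is therefore decided by the penalty. They also wrote the two formulations as one min-max problem with two different constraint sets, learned $\Gamma$ and $D$ by minimizing the denoising error, and obtained clearly better results with the analysis form. This leads to the question studied here. \emph{When the dictionary is chosen as well as possible, which signals can each family denoise, and what does redundancy contribute?}

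Elad, Milanfar and Rubinstein \cite{EMR} showed that the two formulations coincide for invertible matrices and separate in the redundant case. They gave an exact synthesis form of a full-rank analysis penalty, with one atom per pair of opposite vertices of its unit ball, hence exponentially many in general; see also \cite{OvdG}. Their experiments, like those of \cite{SF}, favored analysis, and the effect of redundancy on the analysis side was left unclear (see the discussion in \cite[Sect.~4.1]{GKM}). The later theory gives guarantees for a \emph{given} operator \cite{CENR,NDEG,GKM} or dictionary \cite{MBKW}. It does not compare the best operator with the best dictionary.

Three earlier ideas come close to such a comparison. First, the columns of the pseudo-inverse $\Gamma^+$ can serve as atoms \cite{NDEG}, and their norms enter the risk bounds of \cite{HR}. This keeps $S$ atoms, and a small risk does not force these norms to be small. Second, $\ell_1$ sparsification preserves $\|\Gamma x\|_1$ within a factor $1\pm\epsilon$ using $O(\epsilon^{-2}N\log N)$ rows \cite{Tal90}. The resulting operator is still redundant, so this gives no small synthesis form. Third, total variation on a graph can be replaced by total variation on a chain, with a worst-case bound over total variation balls \cite{DFS}. To our knowledge, no previous result starts from the actual risk of an arbitrary analysis denoiser and produces a basis, or a small dictionary, with controlled risk.

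\subsection*{Contributions}

We measure a denoiser $G$ by $\risk(G)=N^{-1}\E\|G(\xb+w)-\xb\|^2$, so that the identity has risk $1$. The signal is any centered random vector with $\E\|\xb\|^2\le\kappa N$, where $\kappa\ge1$ bounds the signal-to-noise ratio (SNR).

Our main result is Theorem~\ref{thm:main}. If an $\ell_1$ analysis denoiser has risk $\rho\ge1/N$ and $\delta=\sqrt{\kappa\rho}\le1$, then a linearly independent family of its filters, suitably reweighted, and a dictionary with $2N$ atoms have respective risks at most
\[
C\big(\delta^2\log(\ee/\delta)\big)^{1/3}
\qquad\text{and}\qquad
C\delta\sqrt{\log(\ee/\delta)} .
\]
The constant is absolute, and nothing is assumed on the number, coherence or conditioning of the filters. With one more logarithm in $\delta$, the same holds when the absolute value is replaced by arbitrary convex potentials, as in learned convex ridge regularizers \cite{CRR}. At bounded SNR, this characterizes the signals on which $\ell_1$ analysis denoisers can reach vanishing risk: they are those that are compressible in a basis (Corollary~\ref{cor:char}).

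We then determine how far the reduction goes. It has no converse, even for dictionaries with $(1+\eta)N$ atoms. The square root is optimal, up to logarithms, for every fixed redundancy. Some restriction on the SNR is needed even when subexponentially many atoms are allowed. Finally, we transfer the reduction to the limit of FB-PnP for Gaussian measurements. Table~\ref{tab:sum} collects the denoising statements.

\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\toprule
Signal & Analysis risk & Compared with & Theorem\\
\midrule
arbitrary, SNR $\kappa$ & $\rho$, any $S$ & independent filters: $\lesssim(\kappa\rho)^{1/3}$ & \ref{thm:main}(i)\\
arbitrary, SNR $\kappa$ & $\rho$, any $S$ & $2N$ atoms: $\lesssim(\kappa\rho)^{1/2}$ & \ref{thm:main}(ii)\\
$s$-sparse, random atoms & $\gtrsim1$, any $S$ & $(1+\eta)N$ atoms: $\lesssim s/N$ & \ref{thm:noconv}\\
constructed, SNR $\kappa$ & $\rho$, $S=O(N)$ & any $KN$ atoms: $\gtrsim(\kappa\rho)^{1/2}$ & \ref{thm:sharp}\\
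constructed, SNR $2^{O(N)}$ & $\le9/N$, $S\le2N$ & any $S'$ atoms: $\ge c/\log(\ee S'/N)$ & \ref{thm:high}\\
\bottomrule
\end{tabular}
\caption{Results for $\ell_1$ penalties. The symbols $\lesssim,\gtrsim$ hide constants and logarithms.}
\label{tab:sum}
\end{table}

\subsection*{Outline}

Section~\ref{sec:red} proves the reduction, and Section~\ref{sec:low} the three lower bounds. Section~\ref{sec:pnp} treats FB-PnP. The external results used in the proofs are stated in Appendix~\ref{app} as (A1)--(A4).

\subsection*{Notation}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_0$ for the number of nonzero entries. The transpose and pseudo-inverse of $B$ are $B^*$ and $B^+$, the canonical basis is $(e_i)$, and $P_F$ is the projection onto a closed convex set $F$. The support function of $F$ is $x\mapsto\sup_{p\in F}\ip px$. For a proper, lower semi-continuous (lsc), convex function $R$, the point $\prox_R(v)$ minimizes $\frac12\|x-v\|^2+R(x)$. The letters $C,c$ denote positive constants that may change from line to line. They are absolute in Section~\ref{sec:red}, and afterwards depend only on the parameter ($\eta$, $K$ or $\alpha$) fixed in the statement.

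\section{From analysis denoisers to bases and dictionaries}\label{sec:red}

In this section we extract a basis from an analysis denoiser, using only the fact that its risk is small. The residual of such a denoiser is a combination of the filters that nearly reproduces the noise. We linearize this relation to get an approximate decomposition of the identity, select a few of its terms, and bound the risk of the denoisers they define.

\subsection{Denoiser structures}

\begin{model}\label{mod}
An \emph{analysis denoiser} (AD) is the proximity operator of a proper function
\[
R(x)=\sum_{i=1}^S g_i(\ip{\gamma_i}{x}),
\]
where the $\gamma_i$ are the rows of $\Gamma\in\R^{S\times N}$ and each $g_i\colon\R\to(-\infty,+\infty]$ is convex and lsc. It is an \emph{$\ell_1$-AD} if $g_i=|\cdot|$ for all $i$. The \emph{synthesis denoiser} (SD) with dictionary $D\in\R^{N\times S}$ maps $v$ to $Dz$, where $z$ minimizes $\frac12\|Dz-v\|^2+\|z\|_1$. Regularization parameters are absorbed into $\Gamma$ and $D$.
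\end{model}

The SD is the proximity operator of $R(x)=\inf\{\|z\|_1:Dz=x\}$ \cite[Prop.~3.1]{KMMR}. The $\ell_1$-AD and the SD both equal $\Id-P_F$, and $R$ is the support function of $F$, with respectively
\[
F=\Gamma^*[-1,1]^S\qquad\text{and}\qquad F=\{p:\|D^*p\|_\infty\le1\}.
\]
For any proper lsc convex $R$, we have $x=\prox_R(x+p)$ whenever $p\in\partial R(x)$. Nonexpansiveness then gives the standard bound (see \cite{OH})
\begin{equation}\label{eq:subdiff}
\|\prox_R(x+w)-x\|\le\dist(w,\partial R(x)).
\end{equation}

\begin{assumption}\label{ass}
The signal satisfies $\E\xb=0$ and $\E\|\xb\|^2\le\kappa N$ with $\kappa\ge1$, and $w\sim\mathcal N(0,\Id_N)$ is independent of it. An AD with $S$ filters has risk at most $\rho$, where $\rho\ge1/N$. We set
\[
\delta=\sqrt{\kappa\rho\Lambda},\qquad
\Lambda=\begin{cases}1&\text{for an $\ell_1$-AD},\\ \log(\ee SN)&\text{otherwise.}\end{cases}
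\]
\end{assumption}

\subsection{Linearization of the dual variable}

We project the dual variable of the denoiser onto linear functions of the noise, a device familiar from the local theory of Banach spaces \cite{Pisier}. Since the coordinates of $w$ are orthonormal in $L^2$, Bessel's inequality gives, for every random vector $\xi$,
\begin{equation}\label{eq:bessel}
\|\E[w\xi^*]\|_F^2\le\E\|\xi\|^2 .
\end{equation}
For general potentials, the only structure available is that each dual coordinate is a monotone function of the corresponding filter response. The next lemma exploits this.

\begin{lemma}\label{lem:mono}
Let $s$ be a square-integrable random variable with median $m$, defined on the same probability space as $w$. Let $\phi$ be nondecreasing and Lipschitz, and let $U=\phi(s)-\phi(m)$.
\begin{enumerate}
\item $\E|U|\cdot\E|s-m|\le\Cov(\phi(s),s)$.
\item For $q\in(0,1/2)$, there is an event of probability at least $1-2q$ such that every event $\Omega$ contained in it satisfies $\|\E[U\one_\Omega w]\|\le\sqrt{2\log(1/q)}\;\E|U|$.
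\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $V=s-m$, and write $U_\pm,V_\pm$ for the positive and negative parts. Since $U_+V_-=U_-V_+=0$,
\[
\Cov(U,V)=\Cov(U_+,V_+)+\Cov(U_-,V_-)+\E U_+\E V_-+\E U_-\E V_+ .
\]
The variables $U_+$ and $V_+$ are nondecreasing functions of $s$ that vanish outside $\{s>m\}$, an event of probability at most $1/2$. Chebyshev's association inequality, applied conditionally on this event, gives $\E[U_+V_+]\ge2\E U_+\E V_+$. Hence $\Cov(U_+,V_+)\ge\E U_+\E V_+$. The negative parts are treated likewise, and the four products add up to $\E|U|\E|V|$.

(ii) For an event $B$ of positive probability, a unit vector $f$ and $t>0$, Jensen's inequality gives $\exp(t\E[\ip fw\mid B])\le\ee^{t^2/2}/\Pb(B)$. Optimizing over $t$ and $f$,
\[
\|\E[\one_Bw]\|\le\psi(\Pb(B)),\qquad\psi(a)=a\sqrt{2\log(1/a)},
\]
and $\psi$ increases on $[0,1/2]$. Let $t_\pm=\inf\{t\ge0:\Pb(U_\pm>t)\le q\}$. The event $\{U_+\le t_+,\ U_-\le t_-\}$ has probability at least $1-2q$, and $q<\Pb(U_\pm>t)\le1/2$ for $0\le t<t_\pm$. If $\Omega$ is contained in this event, then $U_\pm\one_\Omega=\int_0^{t_\pm}\one_{\Omega\cap\{U_\pm>t\}}\,dt$, so
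\[
\|\E[U_\pm\one_\Omega w]\|\le\int_0^{t_\pm}\psi(\Pb(U_\pm>t))\,dt\le\sqrt{2\log(1/q)}\;\E U_\pm .\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:lin}
Under Assumption~\ref{ass}, there are a random vector $x'$ and deterministic vectors $b_1,\dots,b_S\in\R^N$ such that
\begin{equation}\label{eq:lin}
\E\|x'-\xb\|^2\le2\rho N,\qquad
\Big\|\Id-\sum_ib_i\gamma_i^*\Big\|_F^2\le12\rho N,\qquad
\sum_i\|b_i\|\,\E|\ip{\gamma_i}{x'}|\le C\delta N .
\end{equation}
\end{proposition}

\begin{proof}
Replace each $g_i$ by its Moreau envelope $s\mapsto\min_r g_i(r)+(s-r)^2/(2t)$, whose derivative $\phi_i$ is nondecreasing and Lipschitz. As $t\downarrow0$, the penalties increase to $R$, so their proximity operators converge pointwise to $\prox_R$ \cite[Prop.~7.4, Thm.~7.33]{RW}. These operators are nonexpansive, so the risks converge by dominated convergence. Fix $t\le1/S$ for which the risk is at most $2\rho$.

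Let $\widehat x$ be the output of this smoothed denoiser at $\xb+w$. Set
\[
\xi=\widehat x-\xb,\qquad s_i=\ip{\gamma_i}{\widehat x},\qquad u_i=\phi_i(s_i),\qquad x'=\widehat x-\E\widehat x .
\]
Since $x'-\xb=\xi-\E\xi$, the first bound in \eqref{eq:lin} holds. The optimality condition reads
\begin{equation}\label{eq:kkt}
\sum_iu_i\gamma_i=w-\xi .
\end{equation}
Take the inner product of \eqref{eq:kkt} with $\widehat x$, then with $x'$, and use $\E\ip w\xb=0$:
\[
\sum_i\E[u_is_i]=\E\ip{w-\xb}{\xi}-\E\|\xi\|^2,\qquad
\sum_i\Cov(u_i,s_i)=\E\ip{w-\xb}{\xi}-\E\|\xi-\E\xi\|^2 .
\]
By the Cauchy--Schwarz inequality, both sums are at most $2N\sqrt{\kappa\rho}$.

\smallskip\noindent\emph{The $\ell_1$ case.} Here $|u_i|\le1$ and $|s_i|\le u_is_i+t$. Let $b_i=\E[u_iw]$. By \eqref{eq:bessel}, $\|b_i\|\le1$. By \eqref{eq:kkt}, $\sum_ib_i\gamma_i^*=\Id-\E[w\xi^*]$, which gives the second bound. For the third,
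\[
\sum_i\E|\ip{\gamma_i}{x'}|\le2\sum_i\E|s_i|\le4N\sqrt{\kappa\rho}+2\le6\delta N .
\]

\noindent\emph{The general case.} Apply Lemma~\ref{lem:mono} to each pair $(s_i,\phi_i)$, with a median $m_i$ and $q=1/(6SN^2)$. Let $\Omega$ be the intersection of the $S$ events provided by (ii). Then $\Pb(\Omega^c)\le1/(3N^2)$. Since $\E\|w\|^4\le3N^2$, we get $\E[\|w\|^2\one_{\Omega^c}]\le1$. Let $Q$ be the orthogonal projector onto the orthogonal complement of the vector $\E[\one_\Omega w]$, and define
\[
b_i=Q\,\E[u_i\one_\Omega w]=Q\,\E[(u_i-\phi_i(m_i))\one_\Omega w].
\]
The first expression and \eqref{eq:kkt} give
\[
\sum_ib_i\gamma_i^*=Q\big(\Id-\E[w(\one_{\Omega^c}w+\one_\Omega\xi)^*]\big).
\]
By \eqref{eq:bessel}, the Frobenius distance from this matrix to $\Id$ is at most $2+\sqrt{2\rho N}\le\sqrt{12\rho N}$. Next, $\E|\ip{\gamma_i}{x'}|=\E|s_i-\E s_i|\le2\E|s_i-m_i|$. The second expression for $b_i$ and both parts of Lemma~\ref{lem:mono} therefore give
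\[
\|b_i\|\,\E|\ip{\gamma_i}{x'}|\le2\sqrt{2\log(6SN^2)}\;\Cov(u_i,s_i).
\]
Summing over $i$ completes the proof.
\end{proof}

The third bound concerns $x'$ and not $\xb$. Filters may have arbitrarily large norms, so small responses on $x'$ need not imply small responses on $\xb$. The rest of the argument only evaluates filters at $x'$.

\subsection{Selection of the filters}

We now reduce the number of terms in \eqref{eq:lin}. The determinant computation below is that of volume sampling \cite{AB,DWH}.

\begin{proposition}\label{prop:sel}
Let Assumption~\ref{ass} hold with $\rho\le1/100$, and let $x'$ be as in Proposition~\ref{prop:lin}. There is an integer $n$ with $(1-48\rho)N\le n\le N$ such that the following holds for every $k\ge1$. There exist $\Theta\in\R^{k\times N}$, whose rows $\theta_j$ are positive multiples of rows of $\Gamma$, and $D\in\R^{N\times k}$, with columns $d_j$, such that
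\begin{equation}\label{eq:sel}
\max_j\E|\ip{\theta_j}{x'}|\le1,\qquad
\sum_{j=1}^k\|d_j\|\le C\delta N\sqrt{\frac{k}{|n-k|+1}} .
\end{equation}
The range $H$ of $\Id-D\Theta$ has dimension at most $N-\min(k,n)$. If $k\le n$, then $\Theta D=\Id_k$ and $H=\ker\Theta$.
\end{proposition}

\begin{proof}
Discard the indices with $b_i=0$. Choose numbers $\ell_i>\E|\ip{\gamma_i}{x'}|$ such that $\Delta=\sum_i\|b_i\|\ell_i\le C\delta N$. Draw an index $i$ with probability $\|b_i\|\ell_i/\Delta$, and set $\theta=\gamma_i/\ell_i$ and $\beta=b_i/\|b_i\|$. Until the end of the proof, $\E$ refers to such draws. We have
\[
T:=\sum_ib_i\gamma_i^*=\Delta\,\E[\beta\theta^*].
\]
Let $(f_a)$ be an orthonormal eigenbasis of $\E[\theta\theta^*]$, with eigenvalues $\mu_a$. By \eqref{eq:lin}, at most $48\rho N$ indices satisfy $\ip{f_a}{Tf_a}<1/2$. Let $n$ be the number of remaining indices. For each of them,
\[
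\tfrac14\le\ip{f_a}{Tf_a}^2\le\Delta^2\mu_a\,\E\ip{\beta}{f_a}^2 .
\]
Let $P\in\R^{n\times N}$ have these $f_a$ as rows. Since $\|\beta\|=1$, the diagonal matrix $\Sigma=P\E[\theta\theta^*]P^*$ is positive definite and satisfies $\tr\Sigma^{-1}\le4\Delta^2$.

Let the rows of $\Theta$ be $k$ independent copies of $\theta$. Set $\Phi=\Theta P^*$ and $l=\min(k,n)$. Write $\pi_j(\cdot)$ for the sum of the principal $j\times j$ minors of a symmetric matrix, with $\pi_0=1$. This is the $j$-th elementary symmetric function of its eigenvalues. For a $j\times j$ submatrix $\Phi_{J,I}$, expanding the determinant and using the independence of the rows gives $\E\det(\Phi_{J,I})^2=j!\det\Sigma_{I,I}$. By the Cauchy--Binet formula,
\[
\E\,\pi_j(\Phi^*\Phi)=\frac{k!}{(k-j)!}\,\pi_j(\Sigma)>0\qquad(0\le j\le l).
\]
If $\pi_l(\Phi^*\Phi)>0$, then $\Phi$ has rank $l$ and $\|\Phi^+\|_F^2=\pi_{l-1}(\Phi^*\Phi)/\pi_l(\Phi^*\Phi)$. The least value of this ratio is at most the ratio of the expectations. Hence some draw has rank $l$ and satisfies
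\[
\|\Phi^+\|_F^2\le\frac{\pi_{l-1}(\Sigma)}{(k-l+1)\pi_l(\Sigma)}
=\frac{\pi_{n-l+1}(\Sigma^{-1})}{(k-l+1)\pi_{n-l}(\Sigma^{-1})}
\le\frac{\tr\Sigma^{-1}}{(k-l+1)(n-l+1)}\le\frac{4\Delta^2}{|n-k|+1}.
\]
Here we used $(j+1)\pi_{j+1}\le\pi_1\pi_j$, valid for positive definite matrices. Fix this draw and let $D=P^*\Phi^+$. Then \eqref{eq:sel} follows from the choice of the $\ell_i$ and from $\sum_j\|d_j\|\le\sqrt k\,\|D\|_F$.

If $k\le n$, then $\Theta D=\Phi\Phi^+=\Id_k$, so $\Id-D\Theta$ is a projector onto $\ker\Theta$. If $k\ge n$, then $D\Theta P^*=P^*\Phi^+\Phi=P^*$, so $\Id-D\Theta$ has rank at most $N-n$.
\end{proof}

\subsection{Risk of the reduced denoisers}

The first part of the next lemma is a version of the usual ``slow rate'' oracle inequality (see, e.g., \cite{KLT,HR}). The second part requires no incoherence of the atoms.

\begin{lemma}\label{lem:oracle}\
\begin{enumerate}
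\item Let $R'$ be the support function of a nonempty, closed, convex, symmetric set $F'$. For all $\xb,x',w\in\R^N$,
\begin{equation}\label{eq:oracle}
\|\prox_{R'}(\xb+w)-\xb\|^2\le\|x'-\xb\|^2+4R'(x')+\dist^2(w,F').
\end{equation}
\item Let $H$ be a subspace, $d_1,\dots,d_k\in\R^N$ and $\lambda\ge\sqrt2$. The set
\begin{equation}\label{eq:F}
F=\{p\in H^\perp:\ |\ip{d_j}{p}|\le\lambda\|d_j\|\ \text{ for all }j\}
\end{equation}
satisfies $\E\dist^2(w,F)\le\dim H+4k\ee^{-\lambda^2/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We may assume $R'(x')<\infty$. Let $x=\prox_{R'}(\xb+w)$. The subgradient inequality gives
\[
\ip{\xb-x}{x'-x}\le R'(x')-R'(x)+\ip{w}{x-x'}.
\]
The left side equals $\frac12(\|\xb-x\|^2+\|x'-x\|^2-\|x'-\xb\|^2)$. Splitting $w$ into $P_{F'}w$ and the remainder,
\[
\ip{w}{x-x'}\le R'(x)+R'(x')+\tfrac12\dist^2(w,F')+\tfrac12\|x-x'\|^2 .
\]
Combining these relations gives \eqref{eq:oracle}.

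(ii) The vector $P_{H^\perp}w$ violates each constraint with probability at most $q=\ee^{-\lambda^2/2}\le1/2$. Applying (A1) in $H^\perp$ gives $\E\dist^2(P_{H^\perp}w,F)\le-2k\log(1-q)\le4kq$. The component $P_Hw$ adds $\dim H$.
\end{proof}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold with $\delta\le1$.
\begin{enumerate}
\item There is an $\ell_1$-AD whose filters are linearly independent positive multiples of rows of $\Gamma$, and whose risk is at most $C\big(\delta^2\log(\ee/\delta)\big)^{1/3}$.
\item There is an SD with at most $2N$ atoms whose risk is at most $C\delta\sqrt{\log(\ee/\delta)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
The AD with no filter has risk $1$, and the SD with dictionary $\Id$ has risk at most $4$. We may therefore assume that $\delta$ is below a small absolute constant. Note that $\rho\le\delta^2$. Set $\lambda^2=2\log(\ee/\delta)$, so that $\ee^{-\lambda^2/2}\le\delta$. In both cases we bound the expectation of the right side of \eqref{eq:oracle}.

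(i) Let $\eta=(\lambda\delta)^{2/3}\ge\delta$, and apply Proposition~\ref{prop:sel} with $k=n-\lfloor\eta N\rfloor\ge1$. Then
\[
\dim H\le(48\rho+\eta)N,\qquad\sum_j\|d_j\|\le C\delta N/\sqrt\eta .
\]
Since $\Theta D=\Id$, the rows of $\Theta$ are independent and the $d_j$ are nonzero. Moreover, $H^\perp$ is the range of $\Theta^*$, so the set \eqref{eq:F} equals $\{\Theta^*u:|u_j|\le\lambda\|d_j\|\}$. Take this set as $F'$. Its support function
\[
R'(x)=\lambda\sum_j\|d_j\|\,|\ip{\theta_j}{x}|
\]
is an analysis penalty of the required form, and $\E R'(x')\le\lambda\sum_j\|d_j\|$ by \eqref{eq:sel}. By Lemma~\ref{lem:oracle}(ii), the right side of \eqref{eq:oracle} has expectation at most
\[
CN\big(\rho+\lambda\delta/\sqrt\eta+\eta+\delta\big)\le C\eta N .
\]

(ii) Apply Proposition~\ref{prop:sel} with $k=2n$. Then $\sum_j\|d_j\|\le C\delta N$ and $\dim H\le N-n\le48\rho N$. Take as atoms the vectors $d_j/(\lambda\|d_j\|)$ with $d_j\neq0$, together with an orthonormal basis of $H$ multiplied by a large number $t$. There are at most $2n+(N-n)\le2N$ atoms. Let $R'$ be the synthesis penalty and $F'$ the associated set, which contains \eqref{eq:F}. The decomposition
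\[
x'=\sum_j\ip{\theta_j}{x'}d_j+(\Id-D\Theta)x'
\]
has its last term in $H$. Hence $\E R'(x')\le\lambda\sum_j\|d_j\|+1$ when $t$ is large enough. The right side of \eqref{eq:oracle} then has expectation at most $C\lambda\delta N$.
\end{proof}

\begin{remark}\
\begin{enumerate}
\item The reduced denoisers depend on the distribution of the signal, as learned denoisers do. They need not approximate the original penalty. This is what allows us to go down to $N$ filters.
\item The Euclidean norm of $u$ is a multiple of the average of $|\ip u\theta|$ over the sphere. Mixed $\ell_{1,2}$ penalties, such as isotropic total variation, are thus locally uniform limits of $\ell_1$ analysis penalties. Since the $\ell_1$ bounds do not involve $S$, they extend to these penalties with $\Lambda=1$. Each selected filter is then a combination of filters from one group.
\end{enumerate}
\end{remark}

\begin{example}
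Let $\Gamma$ be a weighted incidence matrix of a graph. Its independent families of rows are the forests. Whenever graph total variation has risk $\rho$ on a signal as in Assumption~\ref{ass}, total variation on some weighted forest of the graph has risk at most $(\kappa\rho)^{1/3}$, up to a constant and a logarithm. Unlike the bound of \cite{DFS}, this compares the two actual risks.
\end{example}

Theorem~\ref{thm:main} leads to a characterization that makes no reference to denoisers. Consider the optimal value of dictionary learning with a \emph{complete} dictionary,
\[
\mathcal J(\xb)=\inf_B\ \frac1N\,\E\min_{z\in\R^N}\big(\|\xb-Bz\|^2+\|z\|_1\big),
\]
where $B$ ranges over invertible $N\times N$ matrices with unit columns.

\begin{corollary}\label{cor:char}
Let $\xb_N\in\R^N$ be centered signals with $\sup_N N^{-1}\E\|\xb_N\|^2<\infty$. The following statements are equivalent as $N\to\infty$.
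\begin{enumerate}
\item There are $\ell_1$-ADs, with any numbers of filters, whose risks tend to $0$.
\item There are invertible $N\times N$ operators whose $\ell_1$-ADs have risks tending to $0$. These denoisers are also SDs with $N$ atoms.
\item $\mathcal J(\xb_N)\to0$.
\end{enumerate}
\end{corollary}

\begin{proof}
Clearly (ii) implies (i). Assume (i), so that Assumption~\ref{ass} holds with $\kappa$ fixed and $\delta\to0$. Apply Proposition~\ref{prop:sel} with $k=n-\lfloor\delta N\rfloor$. Then $\dim H\le49\delta N$, $\sum_j\|d_j\|\le C\sqrt\delta N$, and
\[
x'=P_Hx'+\sum_j\ip{\theta_j}{x'}P_{H^\perp}d_j .
\]
Since $\Theta P_{H^\perp}D=\Id$, the normalized vectors $P_{H^\perp}d_j$ and an orthonormal basis of $H$ form a basis of $\R^N$. The coordinates $z$ of $x'$ in this basis satisfy
\[
\E\|z\|_1\le\sqrt{\dim H}\;\E\|x'\|+\sum_j\|d_j\|\le C\sqrt{\kappa\delta}\,N .
\]
With $\E\|x'-\xb_N\|^2\le2\rho N$, this proves (iii).

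Assume (iii). Apply Lemma~\ref{lem:oracle} with $H=\{0\}$, the columns of $B$ as the $d_j$, and $R'=\lambda\|B^{-1}\cdot\|_1$. The infimum of the risks in (ii) is at most $4\lambda\mathcal J(\xb_N)+4\ee^{-\lambda^2/2}$ for every $\lambda\ge\sqrt2$. It therefore tends to $0$.
\end{proof}

\section{Limits of the reduction}\label{sec:low}

In this section we examine in turn the direction of Theorem~\ref{thm:main}, its exponent, and the role of the SNR. The first two results rest on the fact that a dictionary cannot sparsely represent noticeably more random vectors than it has atoms. For a matrix $B$, let
\[
\varphi_B(x)=\min_z\big(\|x-Bz\|^2+\|z\|_0\big).
\]

\begin{lemma}\label{lem:count}
Let $K\ge1$ and $\eta\in(0,1)$. There is $c_0=c_0(K,\eta)>0$ such that the following holds. Let $X$ be an $n\times m$ standard Gaussian matrix with columns $X_j$, and let $1\le S\le\min(Kn,(1-\eta)m)$. With probability at least $1-2^{-nm}$, every $B\in\R^{n\times S}$ satisfies $\sum_j\varphi_B(X_j)\ge c_0nm$.
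\end{lemma}

\begin{proof}
Let $P=nm$. Partition $\R$ into $q\ge2$ intervals of Gaussian measure $1/q$, and set $c_0=\eta/(4q^2)$. The \emph{pattern} of a matrix is the list of intervals containing its entries. If the conclusion fails, there are $B$ and $Z$ with $\|X-BZ\|_F^2+\|Z\|_0<c_0P$.

There are at most $2^{Sm}\le2^{KP}$ supports for $Z$. For a given support of size less than $c_0P$, the entries of $BZ$ are quadratic polynomials in $d\le nS+c_0P\le(1-\eta/2)P$ variables. The pattern is determined by the signs of $(q-1)P$ such polynomials. By (A2), the number of patterns is at most
\[
(C_1qP/d)^d\le C_2^P\,q^{(1-\eta/2)P},
\]
with $C_1,C_2$ absolute.

All but at most $c_0q^2P=\eta P/4$ entries of $X$ lie within $1/q$ of the interval prescribed by the pattern of $BZ$. For a fixed pattern, each entry does so independently with probability at most $2/q$. The whole event thus has probability at most $2^P(2/q)^{(1-\eta/4)P}$. A union bound gives a failure probability of at most $(4C_22^Kq^{-\eta/4})^P$. This is at most $2^{-P}$ for $q$ large enough.
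\end{proof}

\subsection{Synthesis denoisers do not reduce to analysis denoisers}

We consider the standard random model of sparse coding, with arbitrarily small redundancy.

\begin{theorem}\label{thm:noconv}
Fix $\eta\in(0,1]$. Let $N\ge C$, $1\le s\le cN/\log N$ and $a\ge1$. Let $Y$ be a standard Gaussian matrix with $N$ rows and $m_0=\lceil(1+\eta)N\rceil$ columns. Given $Y$, let $\xb=aYz$, where $z$ has a uniformly random support of size $s$ and is uniform on the unit sphere of that support. With probability at least $0.9$ over $Y$:
\begin{enumerate}
\item the SD with a suitable multiple of $Y$ as dictionary has risk at most $Cs\log N/N$;
\item every AD has risk at least $c/\Lambda-1/N$, with $\Lambda$ as in Assumption~\ref{ass}.
\end{enumerate}
\end{theorem}

\begin{proof}
By (A3), with probability $1-o(1)$ the $N$ singular values of $Y$ lie in $[c\sqrt N,3\sqrt N]$. Call this event $\mathcal Y$. On $\mathcal Y$ we may take $\kappa=9a^2$.

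(i) Use the dictionary $Y/\lambda$ with $\lambda^2=36N\log N$. Let $I$ be the support of $z$, let $\sigma$ be its sign vector on $I$, and let $P_I$ be the projector onto the range of $Y_I$. Set
\[
p=\lambda Y_I(Y_I^*Y_I)^{-1}\sigma+(\Id-P_I)w .
\]
Except with probability $C\ee^{-cN}$, we have $Y_I^*Y_I\succeq(N/4)\Id$ and $\|w\|^2\le2N$. Then $\|p\|^2\le4\lambda^2s/N+2N\le3N$. The columns outside $I$ are independent of $p$, so each has correlation with $p$ exceeding $\lambda$ in modulus with probability at most $N^{-6}$. Outside an event $\mathcal B$ of probability at most $3N^{-5}$ in $(Y,z,w)$, we therefore have $\|Y^*p\|_\infty\le\lambda$ and $Y_I^*p=\lambda\sigma$. Thus $p\in\partial R(\xb)$, and \eqref{eq:subdiff} bounds the squared error by $2\|P_Iw\|^2+8\lambda^2s/N$.

On $\mathcal Y$, the set $F$ has radius at most $C\lambda$, so the error is always at most $\|w\|+C\lambda$. By the Cauchy--Schwarz inequality, $\mathcal B\cap\mathcal Y$ contributes at most $C$ to the expected squared error. Hence $\E_Y[\one_{\mathcal Y}\risk]\le Cs\log N/N$. Markov's inequality gives (i) with probability at least $0.95$.

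(ii) Let $m=s\lfloor m_0/s\rfloor\ge(1+\eta/2)N$. Form a block-diagonal matrix from $m/s$ Haar orthogonal blocks of size $s$, append zero rows up to $m_0$, and permute the rows at random. The resulting matrix $Z$ has orthonormal columns, each distributed as $z$. The matrix $YZ$ is standard Gaussian, and $N\le(1-\eta/3)m$. By Lemma~\ref{lem:count} and Markov's inequality, for all $Y$ outside a set of probability $2^{1-Nm}$, the conclusion of that lemma holds with probability at least $1/2$ over $Z$. For these $Y$, averaging over $Z$ gives
\begin{equation}\label{eq:nobasis}
\E_z\,\varphi_B(Yz)\ge cN\qquad\text{for every }B\in\R^{N\times N}.
\end{equation}

Fix such a $Y$ in $\mathcal Y$ and any AD. Let $\rho=\max(\risk,1/N)$ and $\tau=(\rho\Lambda)^{1/3}$, so that $\delta=3a\tau^{3/2}$. We must show that $\tau\ge c$, and may assume $\tau\le1/100$. Proposition~\ref{prop:sel} with $k=n-\lfloor\tau N\rfloor$ gives
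\[
\frac{x'}a=h+\sum_{j=1}^k\zeta_j\frac{d_j}{\|d_j\|},\qquad h\in H,\qquad\dim H=N-k\le C\tau N,\qquad\E\|\zeta\|_1\le C\tau N .
\]
Let $B$ consist of the normalized $d_j$ and a basis of $H$. Following Maurey \cite{Maurey}, replace each $\zeta_j$ of modulus less than $1$ by $\operatorname{sign}\zeta_j$ with probability $|\zeta_j|$, and by $0$ otherwise, independently. This rounding is unbiased. Its total variance and the expected size of its support are both at most $\|\zeta\|_1$. Hence
\[
\varphi_B(\xb/a)\le\|\xb-x'\|^2/a^2+\dim H+2\|\zeta\|_1 .
\]
The right side has expectation at most $C\tau N$, and \eqref{eq:nobasis} gives $\tau\ge c$.
\end{proof}

Together with Corollary~\ref{cor:char}, this locates analysis within the synthesis hierarchy. For the purpose of reaching vanishing risk at bounded SNR, $\ell_1$-ADs of unlimited size are equivalent to SDs built on a basis, and are strictly weaker than SDs with $(1+\eta)N$ atoms.

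\subsection{Optimality of the square root}

A redundant AD can use a few large coordinates of the signal to switch between several bases. This is enough to gain a square over any fixed synthesis redundancy.

\begin{theorem}\label{thm:sharp}
Fix $K\ge1$. Let $N\ge C$, $\kappa\ge8$ and $\sqrt{\kappa/N}\le q\le1$. There is a centered signal with $\E\|\xb\|^2\le\kappa N$ for which an $\ell_1$-AD with at most $CN$ filters has risk at most $Cq^2\log^2N/\kappa$, while every SD with at most $KN$ atoms has risk at least $cq$.
\end{theorem}

\begin{proof}
Let $J=\lceil20K\rceil$ and $n=N-J$. Draw independent standard Gaussian matrices $Y_1,\dots,Y_J$ of size $n\times\lfloor n/4\rfloor$. Together they have at least $2KN$ columns. Complete $Y_l/\sqrt n$ to a square matrix $B_l$ with an orthonormal basis of the orthogonal complement of its range, chosen as a function of $Y_l$. By (A3), Gaussian tail bounds and Lemma~\ref{lem:count}, we can fix a draw with the following properties.
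\begin{itemize}
\item For all $l$, $\|B_l\|\le2$ and $\|B_l^{-1}\|\le4$.
\item For every column $Y_le_j$ and every $l'\ne l$, $\|B_{l'}^{-1}Y_le_j\|_\infty<\beta:=C\sqrt{\log N}$.
\item For every $B$ with at most $KN$ columns, the average of $\varphi_B(Y_le_j)$ over $(l,j)$ is at least $cN$.
\end{itemize}
Let $a^2=\kappa N/(2q)$. In $\R^J\times\R^n$, let $\xb=0$ with probability $1-q$. Otherwise let $\xb=\pm(ae_l,Y_le_j)$, with uniform sign and uniform $(l,j)$. Then $\E\|\xb\|^2\le q(a^2+4N)\le\kappa N$.

\smallskip\noindent\emph{Analysis.} With $\lambda=4\sqrt{\log N}$, define
\[
R(t,x)=\lambda\sum_{l=1}^J\sum_{i=1}^n\max\Big(|(B_l^{-1}x)_i|,\ \frac\beta a\Big|\sum_{l'\ne l}t_{l'}\Big|\Big).
\]
Since $2\max(|r|,|s|)=|r+s|+|r-s|$, this is an $\ell_1$ analysis penalty with $2Jn$ filters.

At the point $(ae_l,Y_le_j)$, the second argument of the maximum is strictly larger in all groups other than $l$. These terms are differentiable there, and their total gradient has norm at most $C\lambda\beta N/a$. In group $l$ the second argument vanishes, and $B_l^{-1}Y_le_j=\sqrt n\,e_j$. The subdifferential of this group therefore contains $(0,\lambda(B_l^{-1})^*u)$ for all $u\in[-1,1]^n$ with $u_j=1$.

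Write $w=(w_t,w_x)$. Let $\lambda u$ be $B_l^*w_x$ clipped to $[-\lambda,\lambda]$, except that $u_j=1$. The entries of $B_l^*w_x$ have variance at most $4$, so
\[
\E\|w_x-\lambda(B_l^{-1})^*u\|^2\le16\,\E\|B_l^*w_x-\lambda u\|^2\le C\log N .
\]
By \eqref{eq:subdiff}, the expected squared error at this point, and at its opposite, is at most $C(\log N+qN\log^2N/\kappa)$. At the origin it is at most $C\log N$, because $\partial R(0)$ contains $(0,\lambda(B_l^{-1})^*u)$ for all $u\in[-1,1]^n$. Since $q^2/\kappa\ge1/N$, the stated risk bound follows.

\smallskip\noindent\emph{Synthesis.} Let $G$ be an SD with dictionary $D$, and let $r(x)=\E\|G(x+w)-x\|^2$, an even function of $x$. The output lies in the span of the active atoms. By (A4), this span has expected dimension $\E\ip{w}{G(x+w)-x}\le\sqrt{Nr(x)}$. Hence
\[
\varphi_D(x)\le r(x)+\sqrt{Nr(x)} .
\]
Delete the first $J$ rows of $D$ to obtain $B$. Then $\varphi_B(Y_le_j)\le\varphi_D((ae_l,Y_le_j))$. By Jensen's inequality, the average $\bar r$ of $r$ over these points satisfies $\bar r+\sqrt{N\bar r}\ge cN$. Thus $\risk(G)\ge q\bar r/N\ge cq$.
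\end{proof}

\subsection{The high-SNR regime}

Theorem~\ref{thm:sharp} leaves open whether a larger dictionary could remove the dependence on $\kappa$. We now show that this would take exponentially many atoms. We first prove that an SD can only be very accurate near very sparse signals.

\begin{lemma}\label{lem:sparse}
Let $G$ be an SD, let $x\in\R^N$, and suppose that $r=\E\|G(x+w)-x\|^2\le N$. Then $x$ is within distance $18N^{3/2}$ of the span of at most $4r$ atoms.
\end{lemma}

\begin{proof}
Let $\xi(w)=G(x+w)-x$ and $p(w)=w-\xi(w)=P_F(x+w)$. Set
\[
\Delta(w)=\ip{p(w)-\E p}{G(x+w)} .
\]
Since $\E p\in F$, we have $\Delta\ge0$. Also $\E\Delta=\E\ip w\xi-\E\|\xi-\E\xi\|^2\le N$. Fix $w_0$ with $\Delta(w_0)+\|\xi(w_0)\|^2\le2N$. After changing the signs of some atoms, the optimality conditions give $G(x+w_0)=\sum_jz_jd_j$, where $z_j\ge0$ and $\ip{d_j}{p(w_0)}=1$ whenever $z_j>0$. Therefore
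\begin{equation}\label{eq:slack}
\sum_jz_j\,\E[1-\ip{d_j}{p}]=\Delta(w_0)\le2N .
\end{equation}
Let $\sigma$ be the vector of signs of $w$, and let $T=\E[\sigma p^*]=\sqrt{2/\pi}\,\Id-\E[\sigma\xi^*]$. The slack $1-\ip{d_j}{p}$ is nonnegative and $Td_j=-\E[\sigma(1-\ip{d_j}{p})]$. Since $\|\sigma\|=\sqrt N$, \eqref{eq:slack} gives $\sum_jz_j\|Td_j\|\le2N^{3/2}$.

Let $V$ be spanned by the right singular vectors of $T$ with singular value less than $1/4$. Each such vector $f$ satisfies $\|\E[\sigma\xi^*]f\|>1/2$. Bessel's inequality gives $\|\E[\sigma\xi^*]\|_F^2\le r$, so $\dim V\le4r$. Moreover $\dist(d,V)\le4\|Td\|$ for every $d$, so $\sum_jz_j\dist(d_j,V)\le8N^{3/2}$.

Now minimize $\sum_j\zeta_j\dist(d_j,V)$ over $\zeta\ge0$ subject to $P_VD\zeta=P_VDz$. This linear program has a solution with at most $\dim V$ nonzero entries. For this solution $\|D\zeta-Dz\|\le16N^{3/2}$. Finally, $\|Dz-x\|=\|\xi(w_0)\|\le\sqrt{2N}$.
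\end{proof}

The construction below uses a Klee--Minty cube. The fact that all vertices of such a cube appear in a planar shadow is due to G\"artner, Helbling, Ota and Takahashi \cite{GHOT}. Our weights $4^{-i}$ come from the sawtooth expansion of the square function used in \cite{Yar}.

\begin{theorem}\label{thm:high}
Let $2\le n\le N-2$. There is a centered signal with SNR at most $CN^82^{8n}$ for which an $\ell_1$-AD with at most $2N$ filters has risk at most $9/N$, while every SD with $S\ge N$ atoms has risk at least
\[
\frac{cn}{N\log(\ee S/n)} .
\]
\end{theorem}

\begin{proof}
Index the coordinates by $0,\dots,N-1$. For $\sigma\in\{\pm1\}^n$, define $a=a^\sigma$ by
\[
a_0=1,\qquad a_l=0\ \ (l>n),\qquad a_i=\sigma_i(1+a_{i+1})/2\ \ (i=n,\dots,1).
\]
Both $|a_i|$ and $1-|a_i|$ are at least $(1-|a_{i+1}|)/2$. Hence $2^{-n}\le|a_i|<1$ and $\operatorname{sign}a_i=\sigma_i$ for $1\le i\le n$. Let $R_0$ be the $\ell_1$ analysis penalty with the $N+n-1$ filters
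\[
f_i^{s}=e_0+e_{i+1}-2se_i\quad(1\le i\le n,\ s=\pm1),\qquad2e_l\quad(l>n).
\]

\noindent\emph{Subgradients.} At $a^\sigma$, the filters $f_i^{-\sigma_i}$ have positive responses and the other $N-1$ filters have zero response. Restricted to the coordinates $1,\dots,N-1$, the latter form a bidiagonal matrix with diagonal entries $\pm2$ and off-diagonal entries $0$ or $1$. Its singular values are at least $1$. Every $\nu\perp a^\sigma$ is therefore a combination of these filters with coefficients at most $\|\nu\|$ in modulus. Set $\mu_i=4^{-i}|a_i|\in[8^{-n},1/4]$ and
\[
p_\sigma=\sum_{i=1}^n(f_i^{+1}+f_i^{-1})-\sum_{i=1}^n\mu_if_i^{\sigma_i}.
\]
It follows that
\begin{equation}\label{eq:cert}
p_\sigma+\nu\in\partial R_0(a^\sigma)\qquad\text{whenever }\nu\perp a^\sigma\text{ and }\|\nu\|\le8^{-n}.
\end{equation}
For $2\le i\le n+1$, the $i$-th coordinate of the second sum defining $p_\sigma$ is $4^{-i}(4|a_{i-1}|-2a_i)=2\cdot4^{-i}$. So only the coordinates $0$ and $1$ of $p_\sigma$ depend on $\sigma$. There is thus a subspace $\Pi$ of dimension at most $3$ containing $e_0$ and every $p_\sigma$.

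\smallskip\noindent\emph{Analysis.} Let $\lambda=4N^{3/2}8^n$, $\omega=19N^{3/2}2^n$ and $W=5N\lambda P_\Pi+P_{\Pi^\perp}$. Let $\xb$ be uniform on the points $\pm x^\sigma$, where $x^\sigma=\omega Wa^\sigma$. Its SNR is at most $(5N\lambda\omega)^2\le CN^82^{8n}$. Take $R=\lambda R_0\circ W^{-1}$, so that $\partial R(x^\sigma)=\lambda W^{-1}\partial R_0(a^\sigma)$.

Let $w'=P_{\Pi^\perp}w$ if $\|w\|\le2N$, and $w'=0$ otherwise. The vector $\nu=(w'-\ip{w'}{a^\sigma}e_0)/\lambda$ satisfies the conditions in \eqref{eq:cert}. The corresponding subgradient of $R$ is
\[
w'+(5N)^{-1}P_\Pi(p_\sigma+\nu),
\]
and $\|p_\sigma+\nu\|\le2\sqrt6\,n+1\le5N$. By \eqref{eq:subdiff}, the expected squared error is at most
\[
\E(\|P_\Pi w\|+1)^2+\E[\|w\|^2\one_{\|w\|>2N}]\le(\sqrt3+1)^2+\tfrac34<9 .
\]

\noindent\emph{Synthesis.} Let $G$ be an SD with $S$ atoms and let $\bar r=N\risk(G)$. We may assume $\bar r\le n/8$. Set $s=\lfloor8\bar r\rfloor\le n$. At least $2^{n-1}$ of the points $x^\sigma$ have expected squared error at most $2\bar r$. For each of them, Lemma~\ref{lem:sparse} gives an $s$-sparse vector $\zeta$ with
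\[
\|a^\sigma-\omega^{-1}W^{-1}D\zeta\|\le18N^{3/2}/\omega<2^{-n}.
\]
The coordinates $1,\dots,n$ of $W^{-1}D\zeta$ then have signs $\sigma$. In particular, $s\ge1$. A subspace of dimension at most $s$ is cut into at most $\sum_{i\le s}\binom ni\le(\ee n/s)^s$ regions by $n$ hyperplanes. Counting the supports of $\zeta$, we get
\[
2^{n-1}\le\binom Ss(\ee n/s)^s\le(\ee S/s)^{2s}.
\]
Hence $cn\le s\log(\ee S/s)\le s\log(S/n)+2\sqrt{sn}$, which implies $8\bar r\ge s\ge cn/\log(\ee S/n)$.
\end{proof}

For $n=N-2$, an SD needs $\ee^{cN}$ atoms to come within a fixed factor of this AD. So the exponential size of the exact conversion in \cite{EMR} is unavoidable at very high SNR, even if one only asks for comparable risk.

\section{FB-PnP algorithm with the reduced denoisers}\label{sec:pnp}

In this section we return to problem \eqref{eq:inv}, with Gaussian measurements. For an $\ell_1$ analysis or synthesis penalty and suitable step-sizes, FB-PnP converges to a solution of \eqref{eq:var}, whether it uses the exact denoiser or one warm-started sub-iteration \cite[Sects.~2--3]{KMMR}. It therefore suffices to study these solutions. The next result assumes only that the analysis penalty reconstructs the signal well.

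\begin{theorem}\label{thm:pnp}
Fix $\alpha\in(0,1]$ and let $\alpha N\le M\le N$. Let $A$ have independent $\mathcal N(0,1/M)$ entries, let $w\sim\mathcal N(0,\Id_M)$, and let $\xb$ be as in Assumption~\ref{ass}, all three being independent. Let $R$ be a deterministic analysis penalty as in Model~\ref{mod}. Suppose that a solution of \eqref{eq:var} satisfies $\E\|\widehat x-\xb\|^2\le\rho N$, where $\rho\ge1/N$ and $\delta=\sqrt{\kappa\rho\Lambda}\le1$. Then there is a deterministic penalty $R'$ of each of the following types:
\begin{enumerate}
\item $\ell_1$ analysis with linearly independent reweighted rows of $\Gamma$, with $\rho'=(\delta^2\log(\ee/\delta))^{1/3}$;
\item synthesis with at most $2N$ atoms, with $\rho'=\delta\sqrt{\log(\ee/\delta)}$;
\end{enumerate}
such that, for $1\le t\le c/\rho'$, with probability at least $1-1/t-C\ee^{-cN}$, every minimizer $\widetilde x$ of $\frac12\|Ax-y\|^2+3R'(x)$ satisfies $\|\widetilde x-\xb\|^2\le Ct\rho'N$.
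\end{theorem}

\begin{proof}
Since $\rho'\ge\delta$, the range of $t$ is empty unless $\delta$ is small. We assume this, which also makes $N\ge\delta^{-2}$ large. The vector $g=\sqrt M\,A^*w/\|w\|$ is standard Gaussian in $\R^N$ and independent of $(\xb,w)$. Moreover, $\E\|g-A^*w\|^2=N\,\E(1-\|w\|/\sqrt M)^2\le2/\alpha$. By (A3), the event $\mathcal E=\{\|A\|\le4/\sqrt\alpha\}$ has probability at least $1-2\ee^{-2N}\ge1/2$.

\smallskip\noindent\emph{From reconstruction to denoising.} The optimality condition of \eqref{eq:var} can be written as
\[
\widehat x=\prox_R\big(\xb+A^*w+(\Id-A^*A)(\widehat x-\xb)\big).
\]
Let $f=\|\prox_R(\xb+g)-\xb\|$. On $\mathcal E$, nonexpansiveness gives $f\le\|g-A^*w\|+C\|\widehat x-\xb\|$. Given $\xb$, the function $f$ is $1$-Lipschitz in $g$, so its conditional variance is at most $1$ by the Gaussian Poincar\'e inequality. Let $\bar f$ be its conditional mean. Integrating $\bar f^2\le2f^2+2(f-\bar f)^2$ over $\mathcal E$, which is independent of $\xb$, yields
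\[
\E f^2\le\E\bar f^2+1\le4\E[f^2\one_{\mathcal E}]+5\le C\rho N .
\]
Thus Assumption~\ref{ass} holds with $C\rho$ in place of $\rho$. Let $R'$ and $F'$ be constructed as in the proof of Theorem~\ref{thm:main}. Let $x''$ minimize $\|x-\xb\|^2+R'(x)$, and set
\[
Q=\|x''-\xb\|^2+R'(x'')+\dist^2(g,F').
\]
That proof bounds the expectation of the right side of \eqref{eq:oracle}, so $\E Q\le C\rho'N$.

\smallskip\noindent\emph{From denoising to reconstruction.} For every $h$,
\begin{equation}\label{eq:width}
\ip gh\le R'(h)+\dist(g,F')\|h\| .
\end{equation}
The set $\mathcal K=\{h:\|h\|=1,\ R'(h)\le\sqrt M/8\}$ therefore has Gaussian width at most $\sqrt M/8+\sqrt{C\rho'N}\le\sqrt M/4$. By (A3) and Markov's inequality, the following events hold together with the stated probability:
\[
\mathcal E,\qquad\|w\|\le2\sqrt M,\qquad\inf_{h\in\mathcal K}\|Ah\|\ge\tfrac14,\qquad Q\le Ct\rho'N .
\]
Let $h=\widetilde x-x''$. Comparing the objective values at $\widetilde x$ and $x''$ gives
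\[
\tfrac12\|Ah\|^2+3R'(\widetilde x)\le3R'(x'')+\ip{A(\xb-x'')}{Ah}+\ip{A^*w}{h}.
\]
Use $R'(\widetilde x)\ge R'(h)-R'(x'')$, inequality \eqref{eq:width}, and the fact that $A^*w$ is $g$ times a number in $[0,2]$. This yields
\[
\tfrac12\|Ah\|^2+R'(h)\le C\big(Q+\sqrt Q\,\|h\|\big).
\]
Suppose that $\|h\|>\sqrt Q$. Then the right side is at most $C\sqrt Q\,\|h\|$. Since $t\rho'\le c$ with $c$ small, it follows that $h/\|h\|\in\mathcal K$. Hence $\|h\|^2/32\le C\sqrt Q\,\|h\|$. In all cases $\|h\|\le C\sqrt Q$, and so $\|\widetilde x-\xb\|^2\le CQ$.
\end{proof}

\section{Conclusion}

We compared analysis and synthesis denoisers through the risk that they can attain on a given signal distribution. At bounded SNR, redundancy improves an $\ell_1$ analysis denoiser at most polynomially, and the signals it can handle are those that are compressible in a basis. For synthesis, any redundancy above one can turn a constant risk into $O(\log N/N)$. At exponentially large SNR, neither family reduces to the other.

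Some questions remain open. The exponent $1/2$ is optimal for $2N$ atoms, but for a basis we only know that the best exponent lies between $1/3$ and $1/2$. Our bounds contain unspecified constants, so they do not predict differences of a few decibels such as those reported in \cite{KMMR}. They concern converged denoisers with unconstrained dictionaries. We have not treated truncated cold-started networks, and the dictionaries we construct are not convolutional in general.

\appendix
\section{External results}\label{app}

Here $w$ and $g$ denote standard Gaussian vectors.

\begin{description}
\item[(A1) Gaussian measure.] For vectors $d_j$ and numbers $t_j\ge0$, \v{S}id\'ak's inequality \cite{Sidak} states that
\[
\Pb(|\ip{d_j}{w}|\le t_j\text{ for all }j)\ge\prod_j\Pb(|\ip{d_j}{w}|\le t_j).
\]
For a closed set $F$ of positive measure, Talagrand's transportation inequality \cite{Tal96}, applied to the Gaussian measure conditioned on $F$, gives $\E\dist^2(w,F)\le-2\log\Pb(w\in F)$.

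\item[(A2) Sign patterns \cite{Warren,PR}.] A family of $J\ge d$ real polynomials of degree at most $2$ in $d$ variables takes at most $(CJ/d)^d$ sign vectors in $\{-,0,+\}^J$, with $C$ absolute.

\item[(A3) Gaussian matrices \cite{DS,Gordon}.] Let $X$ be an $n\times r$ standard Gaussian matrix and let $u>0$. If $r\le n$, then with probability at least $1-2\ee^{-u^2/2}$ its singular values lie between $\sqrt n-\sqrt r-u$ and $\sqrt n+\sqrt r+u$. For any $r$ and any subset $\mathcal K$ of the unit sphere of $\R^r$, with probability at least $1-\ee^{-u^2/2}$,
\[
\inf_{h\in\mathcal K}\|Xh\|\ge\sqrt{n-1}-\E\sup_{h\in\mathcal K}\ip gh-u .
\]
The expectation on the right is the Gaussian width of $\mathcal K$.

\item[(A4) Degrees of freedom of the Lasso \cite{TT}.] Let $G$ be the SD with an arbitrary dictionary $D$, and let $I(v)$ be the support of any minimizer of $\frac12\|Dz-v\|^2+\|z\|_1$. For every $x$,
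\[
\E\ip{w}{G(x+w)}=\E\rank D_{I(x+w)} .
\]
\end{description}

\end{document}
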